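# A Conic Model Method of Optimal Dimension-Independent Order for Constrained Problems with One Degree of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conic model can interpolate values and gradients at two points, and in one variable this gives quadratic convergence without second derivatives. How much of this speed remains when the line is replaced by a curve defined by nonlinear constraints? We answer this question locally, at a nondegenerate solution of a $C^4$ problem with $n$ variables and $n-1$ equality constraints. We give a two-point conic method that evaluates the functions and their first derivatives once per iteration. Its R-order is at least $\rho=1.6956\ldots$, the real root of $\rho^3=\rho^2+2$, with constants independent of $n$. We then prove that no deterministic method using such evaluations has a higher order with constants independent of $n$. This holds even for methods with unlimited memory, and even if the objective and the constraints are quadratic.

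**Keywords:** conic model, constrained optimization, order of convergence, lower bound

**AMS subject classification:** 65K05, 90C30, 90C60

## 1. Introduction

We study the local solution of

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $c:\mathbb R^n\to\mathbb R^m$. We write $g=\nabla f$, $A=[\nabla c_1,\ldots,\nabla c_m]$ and $L(x,\lambda)=f(x)+\lambda^Tc(x)$. All norms are 2-norms or are induced by them.

Sun and Yuan [12] proposed a trust-region method for (1.1) with the subproblem

$$\min_s\ \frac{g(x_k)^Ts}{1-h_k^Ts}+\frac12\frac{s^TB_ks}{(1-h_k^Ts)^2}\quad\text{s.t.}\quad A(x_k)^Ts+\theta_kc(x_k)=0,\quad \|s\|\le\Delta_k. \tag{1.2}$$

Its objective is a conic function in the sense of Davidon [4]. The attraction of such a model is that it can match the value and the gradient of the Lagrangian at two iterates. The analysis in [12] concerns global convergence, and it does not measure what this interpolation gains.

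For one unconstrained variable the gain is known. Bjørstad and Nocedal [2] proved that conic interpolation has order 2, against $1.618\ldots$ for the secant method. Barzilai and Ben-Tal [1] showed that such orders depend on the interpolated data rather than on the family of interpolants. The constrained counterpart is the case $m=n-1$, in which the feasible set is a curve. It includes the optimization of one parameter in a large nonlinear system and the computation of turning points.

Much less is known about orders under nonlinear constraints. Reduced Hessian methods with one gradient per iteration converge two-step superlinearly [8], and they need not converge one-step superlinearly [3,14]. Quasi-Newton convergence can have Q-order one even without constraints [6]. Quadratic convergence is possible with differences at auxiliary points, as in the turning point methods of Pönisch and Schwetlick [9]. With two or more points per iteration, however, this guarantees no more than order $\sqrt2$ per point. Maximal orders for operator equations were studied by Woźniakowski [13]. We know of no corresponding result for (1.1), where the derivative of the optimality system is unavailable.

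In this paper we ask what order two-point conic interpolation can deliver when $m=n-1$, and whether any other use of first derivatives can do better.

By a *first-order method* we mean any deterministic rule that selects $x_{k+1}$ from $x_1,\ldots,x_k$ and the values of $f,g,c,A$ at these points. Assumption 3.1 below describes smoothness and nondegeneracy by one constant $M$, which the method may use. A family of methods, one for each $n$, has *dimension-independent order* $q$ if for every $M$ there are $\varepsilon,C>0$ and $\vartheta\in(0,1)$, independent of $n$, such that

$$\|x_k-x^*\|\le C\vartheta^{\,q^k}\quad\text{for all }k$$

whenever assumption 3.1 holds and $\|x_1-x^*\|\le\varepsilon$. We prove that the largest such $q$ is

$$\rho=1.69562\ldots,\qquad \rho^3=\rho^2+2,$$

and that a conic method attains it. In this sense nonlinear constraints rule out the quadratic convergence of [2], and remembering two points is as good as remembering all of them.

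Section 2 derives the algorithm, and section 3 proves its rate. Section 4 proves the matching lower bound. Section 5 discusses the scope of the results.

## 2. The algorithm

We make two changes to (1.2). The first is to use the gradient of the Lagrangian in place of $g$. This has no effect on the step when $h_k=0$, but it matters otherwise.

For example, minimize $\xi$ subject to $c=\xi-t^2/2=0$, where $x=(t,\xi)$. Take the exact Hessian $B_k=\operatorname{diag}(1,0)$, together with $h_k=(1,0)^T$, $\theta_k=1$ and an inactive trust region. With $w=c-t$, the step of (1.2) gives

$$t_+=\frac{c+tc-t^2}{1+w},\qquad c_+=-\frac{w^2}{2(1+w)^2}.$$

After one step we have $c\le0$, so $|t_+|\ge(|c|+t^2)/2$ near the solution $x^*=0$. Applying this twice bounds $\|x_{k+2}\|$ below by a positive multiple of $\|x_k\|^2$. Hence the R-order is at most $\sqrt2$.

We therefore define

$$\lambda(x)=-(A^TA)^{-1}A^Tg,\qquad R(x)=\|g+A\lambda(x)\|+\|c\|,$$

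with all functions evaluated at $x$. Let $x_k$ be the current point and $y_k$ an earlier evaluation point. Put $d=y_k-x_k$, $F=L(\cdot,\lambda(x_k))$ and $\bar g=\nabla F(x_k)$. The model of $F(x_k+s)-F(x_k)$ is

$$\psi_k(s)=\frac{\bar g^Ts}{1-h_k^Ts}+\frac12\frac{s^TB_ks}{(1-h_k^Ts)^2}. \tag{2.1}$$

Its parameters come from the interpolation conditions of [4,11]. With $a=\bar g^Td$, $b=\nabla F(y_k)^Td$ and $\varphi=F(y_k)-F(x_k)$, set

$$\gamma=1-\frac{a+b-2\varphi}{b-\varphi+\sqrt{\varphi^2-ab}},\qquad h_k=\frac{(1-\gamma)d}{\|d\|^2}, \tag{2.2}$$

$$r=\gamma^2(\nabla F(y_k)-bh_k)-\gamma\bar g,\qquad B_k=\frac{rd^T+dr^T}{\|d\|^2}-\frac{(r^Td)dd^T}{\|d\|^4}. \tag{2.3}$$

Then $b\gamma^2-2\varphi\gamma+a=0$, $1-h_k^Td=\gamma$ and $B_kd=r$. Substitution gives $\psi_k(d)=\varphi$ and $\nabla\psi_k(d)=\nabla F(y_k)$.

The second change is to interpolate the constraints at the same two points. Adding terms fitted at earlier iterates to a linearization is the idea behind tensor methods [5,10]. Let

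$$J=(A(y_k)-A(x_k))^T,\qquad \bar c=c(y_k)-c(x_k)-\tfrac12(A(x_k)+A(y_k))^Td.$$

With $u=d^Ts/\|d\|^2$, define

$$\tilde c_k(s)=c(x_k)+A(x_k)^Ts+uJ(s-\tfrac12ud)+(3u^2-2u^3)\bar c. \tag{2.4}$$

The value and the Jacobian of $\tilde c_k$ agree with those of $c(x_k+\cdot)$ at $s=0$ and at $s=d$. Our subproblem is

$$\min_s\ \psi_k(s)\quad\text{s.t.}\quad\tilde c_k(s)=0,\quad\|s\|\le\Delta. \tag{2.5}$$

Solving it requires no evaluation of $f$ or $c$.

The point $y_k$ is useful only if it lies in a nearly tangential direction from the solution. We select it by the computable quantity

$$\kappa(x)=R(x)+\|c(x)\|/R(x).$$

**Algorithm 2.1** (Two-point conic method for $m=n-1$).

*Step 0.* Choose $x_1$ and $\Delta>0$. Evaluate $f,g,c,A$ at $x_1$, and stop if $R(x_1)=0$. Let $z$ be a unit null vector of $A(x_1)^T$. Evaluate $f,g,c,A$ at $y_1=x_1+R(x_1)^{1/3}z$. Set $k=1$.

*Step 1.* Form the models (2.1)–(2.4).

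*Step 2.* Let $s_k$ solve (2.5), and set $x_{k+1}=x_k+s_k$.

*Step 3.* Set $y_{k+1}=x_k$ if $\kappa(x_k)\le\kappa(y_k)$, and $y_{k+1}=y_k$ otherwise.

*Step 4.* Evaluate $f,g,c,A$ at $x_{k+1}$, and stop if $R(x_{k+1})=0$. Otherwise increase $k$ by one and return to step 1.

## 3. Local convergence

**Assumption 3.1.** We have $m=n-1$, $c(x^*)=0$ and $\nabla_xL(x^*,\lambda^*)=0$. For a constant $M\ge1$:

(i) $f$ and $c$ are $C^4$ on $\|x-x^*\|\le1/M$, where their derivatives of orders one to four have norms at most $M$ as multilinear maps;

(ii) $\|A(x^*)\lambda\|\ge\|\lambda\|/M$ for all $\lambda$;

(iii) $z_*^T\nabla^2_{xx}L(x^*,\lambda^*)z_*\ge1/M$, where $z_*$ is a unit null vector of $A(x^*)^T$.

In this section the constants in $O(\cdot)$ and $\asymp$ depend only on $M$. For $e=\|x-x^*\|$ small, Taylor expansion gives $\lambda(x)=\lambda^*+O(e)$ and

$$\operatorname{dist}(x-x^*,\mathbb Rz_*)=O(\|c(x)\|+e^2). \tag{3.1}$$

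It also gives $z_*^T(g+A\lambda(x))=z_*^T\nabla^2_{xx}L(x^*,\lambda^*)(x-x^*)+O(e^2)$. Together with (iii), these relations imply

$$R(x)\asymp e,\qquad \kappa(x)\,e\asymp e^2+\|c(x)\|. \tag{3.2}$$

Write

$$e_k=\|x_k-x^*\|,\quad \nu_k=\|c(x_k)\|,\quad \kappa_k=\kappa(y_k),\quad \zeta_k=\kappa_ke_k+\nu_k.$$

We call iteration $k$ *admissible* if

$$e_k\le\tfrac12\|y_k-x^*\|,\qquad \nu_k\le\kappa_k\|y_k-x^*\|, \tag{3.3}$$

and if $\kappa_k$ and $\|y_k-x^*\|$ are below a sufficiently small threshold depending only on $M$ and $\Delta$.

For such an iteration put $\ell=\|d\|$ and $p=d/\ell$. Then $\ell\asymp\|y_k-x^*\|=O(\kappa_k)$ and $\zeta_k=O(e_k)=O(\ell)$. Moreover,

$$A(x^*)^Td=c(y_k)-c(x_k)+O(\ell^2)=O(\kappa_k\ell).$$

Hence, for a suitable sign of $z_*$,

$$p=z_*+O(\kappa_k). \tag{3.4}$$

**Lemma 3.2.** At an admissible iteration the models are well defined. Their derivatives of orders one to four are $O(1)$ on a ball about $0$ whose radius depends only on $M$.

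*Proof.* The gradient of $F$ is $O(\ell)$ at both points, so $b=O(\ell^2)$. The trapezoidal rule gives $a+b-2\varphi=O(\ell^3)$. By (3.4),

$$b-\varphi=\tfrac12d^T\nabla^2F(x_k)d+O(\ell^3)\ge\ell^2/(4M).$$

Thus $\varphi^2-ab=(b-\varphi)^2-b(a+b-2\varphi)>0$ and $\gamma=1+O(\ell)$. It follows that $h_k=O(1)$, $r=O(\ell)$ and $B_k=O(1)$, which proves the claim for $\psi_k$. For $\tilde c_k$ it follows from $J=O(\ell)$ and $\bar c=O(\ell^3)$. □

Denote the error of the two models by

$$\Xi(s)=\big(F(x_k+s)-F(x_k)-\psi_k(s),\ \ c(x_k+s)-\tilde c_k(s)\big).$$

**Lemma 3.3.** At an admissible iteration let $s=tp+v$, with $v\perp p$ and $\|s\|=O(\ell)$. Put $\eta(s)=\ell|t|+\|v\|$. Then

$$\Xi(s)=O(\eta(s)^2),\qquad \Xi'(s)z_*=O(\kappa_k\eta(s)),\qquad \Xi''(s)p=O(\ell).$$

*Proof.* Both $\Xi$ and $\Xi'$ vanish at $0$ and $d$. We apply the scalar interpolation remainder formulas to the inner product of $\Xi$ with an arbitrary unit vector, and obtain

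$$\Xi(tp)=O(t^2\ell^2),\qquad \Xi'(tp)=O(|t|\ell),\qquad \Xi'(tp)p=O(|t|\ell^2).$$

For the last estimate, Rolle's theorem supplies a third zero of the derivative in $(0,\ell)$.

The integral of $\Xi''(tp)p$ over $[0,\ell]$ is zero, and $\Xi''$ is Lipschitz. This proves the third assertion. Expansion in $v$ now gives $\Xi(s)=O(\eta^2)$, $\Xi'(s)=O(\eta)$ and $\Xi'(s)p=O(\ell\eta)$. The second assertion follows from (3.4). □

**Lemma 3.4.** There is $\Delta_0>0$, depending only on $M$, such that if $\Delta\le\Delta_0$ and iteration $k$ is admissible, then (2.5) has a unique solution and

$$e_{k+1}=O(\kappa_k\zeta_k),\qquad \nu_{k+1}=O(\zeta_k^2). \tag{3.5}$$

*Proof.* Let $s^*=x^*-x_k$. By (3.1) and (3.4), $\eta(s^*)=O(\zeta_k)$. Since $\nabla F(x^*)^Tz_*=0$, lemma 3.3 gives

$$\tilde c_k(s^*)=O(\zeta_k^2),\qquad \tilde c_k'(s^*)z_*=O(\kappa_k\zeta_k),\qquad \nabla\psi_k(s^*)^Tz_*=O(\kappa_k\zeta_k). \tag{3.6}$$

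Near $0$, the restriction of $\tilde c_k'$ to $z_*^\perp$ has an inverse of norm $O(1)$. For small $\Delta_0$, the implicit function theorem shows that all feasible points of (2.5) lie on one arc of zeros of $\tilde c_k$,

$$\sigma(t)=s^*+tz_*+w(t),\qquad w(t)\perp z_*,\quad |t|\le2\Delta.$$

The first three derivatives of $w$ are $O(1)$. By (3.6), $w(0)=O(\zeta_k^2)$ and $w'(0)=O(\kappa_k\zeta_k)$.

Let $\Psi=\psi_k\circ\sigma$. Then $\Psi'(0)=O(\kappa_k\zeta_k)$. Using $\nabla\psi_k(\sigma(0))=O(e_k)$, (3.4) and the last estimate of lemma 3.3, we find

$$\Psi''(0)=p^T\nabla^2F(x_k)p+O(\kappa_k)\ge1/M-O(\kappa_k).$$

As $\Psi'''=O(1)$, we have $\Psi''\ge1/(2M)$ on the whole arc if $\Delta_0$ is small. Therefore $\Psi$ has a unique minimizer, and it is $O(\kappa_k\zeta_k)$. The corresponding point lies inside the trust region, so it is $s_k$.

Thus $s_k-s^*=O(\kappa_k\zeta_k)$ and $\eta(s_k)=O(\zeta_k)$. Finally, $\nu_{k+1}\le\|\Xi(s_k)\|=O(\zeta_k^2)$. □

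**Theorem 3.5.** Let assumption 3.1 hold and let $0<\Delta\le\Delta_0$. There are $C=C(M)$ and $\varepsilon=\varepsilon(M,\Delta)\in(0,1/C)$ such that, if $\|x_1-x^*\|\le\varepsilon$, then algorithm 2.1 is well defined and

$$\|x_k-x^*\|\le\big(C\|x_1-x^*\|\big)^{\rho^{k-3}}. \tag{3.7}$$

The algorithm either stops at $x^*$ or converges to it Q-superlinearly.

*Proof.* Step 0 gives $\|y_1-x^*\|\asymp e_1^{1/3}$ and $\kappa_1\asymp e_1^{1/3}$. So iteration 1 is admissible when $\varepsilon$ is small.

Suppose that iteration $k$ is admissible. Step 3 gives $\kappa_{k+1}\le\kappa_k$. By (3.5),

$$e_{k+1}=O(\kappa_ke_k)\le e_k/2,\qquad \nu_{k+1}=O(\kappa_k(e_k^2+\nu_k)).$$

By (3.2) and (3.3), $e_k^2+\nu_k=O(\kappa(y)\|y-x^*\|)$ for both $y=x_k$ and $y=y_k$. Since $\kappa_k$ is small, iteration $k+1$ is admissible.

Put $u_{k+1}=\kappa_{k+1}\zeta_k$. Step 3 and (3.2) give $\kappa_{k+1}e_k=O(e_k^2+\nu_k)$. For $k\ge2$ we obtain from (3.5)

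$$u_{k+1}=O(\kappa_k(e_k^2+\nu_k))=O(\kappa_k\zeta_{k-1}^2),\qquad \zeta_{k+1}=O(\kappa_ku_{k+1}+\zeta_k^2).$$

Hence $u_{k+1}=O(u_k\zeta_{k-1})$ and $\zeta_{k+1}=O(u_k^2+\zeta_k^2)$. Multiplying both sequences by a large constant, we get sequences satisfying

$$\tilde u_{k+1}\le\tilde u_k\tilde\zeta_{k-1},\qquad \tilde\zeta_{k+1}\le\max\{\tilde u_k^2,\tilde\zeta_k^2\}.$$

Choose $C\ge1$ so that $\tilde\zeta_1,\tilde\zeta_2,\tilde u_2\le Ce_1$, and define $\vartheta$ by $\vartheta^{\rho^2}=Ce_1$. Since $\rho<2$ and $\rho^{k+1}/2+\rho^{k-1}=\rho^{k+2}/2$, induction gives

$$\tilde\zeta_k\le\vartheta^{\rho^k},\qquad \tilde u_k\le\vartheta^{\rho^{k+1}/2}.$$

As $e_{k+1}\le\zeta_k$, this proves (3.7).

If $\kappa_k\to0$, then $e_{k+1}/e_k\to0$. Otherwise $\kappa(x_k)$ is bounded away from zero. In that case (3.2) bounds $e_k$ by a fixed multiple of $\nu_k=O(e_{k-1}^2)$ for large $k$, and convergence is again Q-superlinear. □

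*Remarks.*

(1) If $c$ is affine, then $\nu_k=0$ for $k\ge2$. Thus (3.5) gives $e_{k+1}=O(e_ke_{k-1}^2)$ for $k\ge3$, and the R-order is at least 2.

(2) As in [1], any models that interpolate the same data and satisfy lemma 3.2 give the same bound.

## 4. Optimality of the order

Fix a first-order method started at $x_1=0$, and let $0<\varepsilon\le1/2$. We build a problem in stages, adding terms that the method could not have detected at its earlier points. Hiding such terms in unused orthogonal directions is the resisting oracle technique of Nemirovski and Yudin [7]. We shall track how well the span of the iterates approximates the solution and the tangent there. Auxiliary letters from sections 2 and 3 are reused with new meanings.

The norms $\|u\wedge v\|$ and $\|u\wedge v\wedge w\|$ denote area and volume. The *sizes* of a curve $Z$ at a point $t$ are

$$\delta=\|Z\|,\qquad \alpha=\|Z'\|,\qquad V=\|Z\wedge Z'\|,\qquad \beta=V/\alpha\le\delta.$$

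A *coordinate* of $Z$ is a function $\nu^TZ(\cdot)$ with $\|\nu\|\le1$. The coordinates form a symmetric convex set. If $W$ denotes the Wronskian, any coordinates $\xi_i$ satisfy

$$|\xi_1|\le\delta,\quad |\xi_1'|\le\alpha,\quad |W(\xi_1,\xi_2)|\le V,\quad |W(\xi_1,\xi_2,\xi_3)|\le\|Z\wedge Z'\wedge Z''\|.$$

Moreover, $|\xi_1|\le\beta$ at a point where $\xi_1'=0$. We will bound sizes from below by exhibiting coordinates.

Let $\omega_k=2^{-k}\omega$, where $\omega>0$ is a small absolute constant. Constants in $O(\cdot)$ are now absolute and independent of $\omega$. At stage $k$, the notation $X\gtrsim Y$ means $X\ge C^{-k}Y$, with $C$ depending only on $\omega$.

Take orthonormal vectors $z_1,z_2$, and identify $\mathbb R^{n-1}$ with $z_1^\perp$. The first problem and its feasible curve are

$$f^{[1]}(x)=\tfrac12(z_1^Tx)^2,\qquad c^{[1]}(x)=x-(z_1^Tx)z_1-\varepsilon z_2,\qquad \Gamma_1(t)=tz_1+\varepsilon z_2.$$

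Put $t_1=0$ and $S_1=\{0\}$.

At stage $k$ we have a problem $(f^{[k]},c^{[k]})$ with feasible curve $\Gamma_k$, a stationary point $t_k$ of $F_k=f^{[k]}\circ\Gamma_k$, and a subspace $S_k$ containing $x_1,\ldots,x_k$. Let $U_k$ be the projection of $\Gamma_k$ onto $S_k^\perp$. Let $\delta_k,\alpha_k,V_k,\beta_k$ be its sizes at $t_k$, and put

$$H_k=\alpha_kV_k,\qquad r_k=\omega_k^3\alpha_k\delta_k.$$

Lemma 4.2 will show inductively that $V_k>0$. The stage has three parts.

**(a) The next point.** Let $x_{k+1}$ be the point that the method selects on problem $k$. Choose a unit vector $y\perp S_k$ such that $S_{k+1}=S_k+\mathbb Ry$ contains $x_{k+1}$. Let $\bar U_k$ be the projection of $\Gamma_k$ onto $S_{k+1}^\perp$.

**(b) The objective.** Among the seven points $t_k+jr_k/3$, $|j|\le3$, choose $t_{k+1}$ so that

$$r_k\|\Phi'(t_{k+1})\|=O\big(\|\Phi(t_{k+1})\|+r_k^4\big) \tag{4.1}$$

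for both $\Phi=\bar U_k$ and $\Phi=\bar U_k\wedge\bar U_k'$. Set

$$f^{[k+1]}=f^{[k]}+\theta_kG_k,\qquad G_k(x)=\frac{(U_k(t_k)^Tx)(U_k'(t_k)^Tx)}{\alpha_k\delta_k},$$

where $\theta_k$ makes $t_{k+1}$ stationary for $f^{[k+1]}\circ\Gamma_k$.

**(c) The constraints.** Let $N_k$ be the plane spanned by $U_k(t_{k+1})$ and $U_k'(t_{k+1})$. Choose an orthonormal basis $n_1,n_2$ of $N_k$ with $n_1\perp y$. Choose orthonormal vectors $e_1,e_2,e_3$ orthogonal to $z_1$, $z_2$, $S_{k+1}$ and the vectors $e_i$ of all earlier stages. Set

$$Q_k(x)=\omega_k\big[(n_1^Tx)^2e_1+(n_1^Tx)(n_2^Tx)e_2+(n_2^Tx)^2e_3\big],$$

$$c^{[k+1]}=c^{[k]}-Q_k,\qquad \Gamma_{k+1}=\Gamma_k+Q_k\circ\Gamma_k.$$

All quadratic terms introduced so far are unchanged by translation along the new $e_i$. Hence $\Gamma_{k+1}$ is the new feasible curve, $F_{k+1}=f^{[k+1]}\circ\Gamma_k$, and

$$U_{k+1}=\bar U_k+Q_k\circ U_k \tag{4.2}$$

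is an orthogonal sum. Both $G_k$ and $Q_k$ vanish on $S_k$ together with their first derivatives. The method therefore generates the same $x_1,\ldots,x_{k+1}$ on all later problems. Each stage uses at most four new dimensions.

**Lemma 4.1.** If $\omega$ is small, the following hold as long as $V_k>0$.

(i) On $[-1,1]$ we have $\|\Gamma_k\|,\|\Gamma_k'\|\le2$ and $1/2\le F_k''\le2$. The derivatives of $\Gamma_k$ of orders two to five have norms at most 1.

(ii) The choices in (b) are possible, and $|\theta_k|\le\omega_k$.

(iii) We have $r_{k+1}\le r_k/2$, and $\|\Gamma_j(t_j)-\Gamma_k(t_k)\|\le\delta_k/2$ for $j\ge k$.

*Proof.* Suppose that (i) holds at stage $k$. Each $\Phi$ in (4.1) has fourth derivative $O(1)$. Cubic interpolation at any four of the seven points gives

$$r_k\max_{|t-t_k|\le r_k}\|\Phi'(t)\|\le C\big(\max_{\text{four points}}\|\Phi\|+r_k^4\big)$$

with an absolute $C$. With this constant, (4.1) fails at no more than three points for each $\Phi$. So some point serves for both.

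We have $(G_k\circ\Gamma_k)'(t_k)\ge\alpha_k\delta_k$ and $(G_k\circ\Gamma_k)''=O(1)$. Thus $(G_k\circ\Gamma_k)'(t_{k+1})\ge\alpha_k\delta_k/2$. Since $|F_k'(t_{k+1})|\le2r_k$, we get $|\theta_k|\le4\omega_k^3$, which proves (ii).

The stage changes $\Gamma_k$ by $O(\omega_k)$ in $C^5$ and $F_k$ by $O(\omega_k)$ in $C^2$. These changes sum to $O(\omega)$, so (i) persists.

By (4.2), $\delta_{k+1}\le(1+O(\omega_k))\delta_k$ and $\alpha_{k+1}\le(1+O(\omega_k))\alpha_k$. Also $\|\Gamma_{k+1}(t_{k+1})-\Gamma_k(t_k)\|=O(\omega_k\delta_k)$. These estimates give (iii), and in particular $|t_k|\le2r_1<1$. □

Let $Z_k=\phi n_1+\chi n_2$ be the projection of $U_k$ onto $N_k$. By (4.2), every coordinate of $\bar U_k$ is a coordinate of $U_{k+1}$. This includes $\phi$, because $n_1\perp y$. Furthermore,

$$\tfrac12\omega_k\xi_1\xi_2\ \text{ is a coordinate of }U_{k+1}\text{ whenever }\xi_1,\xi_2\text{ are coordinates of }Z_k. \tag{4.3}$$

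Write $\delta,\alpha,V,\beta$ for the sizes of $Z_k$ at a point $t$. Use an orthonormal basis of $N_k$ whose first vector is parallel to $Z_k'(t)$. With suitable signs, the corresponding coordinates $p,q$ satisfy at $t$

$$p'=\alpha,\qquad q'=0,\qquad q=\beta,\qquad p^2+\beta^2=\delta^2. \tag{4.4}$$

We have $\phi=ap+bq$ for constants with $a^2+b^2=1$. Unless stated otherwise, $t=t_{k+1}$. We denote $\bar U_k,\bar U_k',\bar U_k''$ at $t_{k+1}$ by $\bar u,\bar v,\bar w$.

**Lemma 4.2.** At every stage, $V_k>0$ and

$$\beta_k\ge\omega_k^2\delta_k^2. \tag{4.5}$$

The sizes of $Z_k$ at $t_{k+1}$ and at $t_{k+2}$ equal $\delta_k,\alpha_k,V_k,\beta_k$ up to factors $1+O(\omega_k)$. Moreover,

$$\delta_{k+1}\gtrsim\delta_k^2,\qquad \beta_{k+1}\gtrsim\beta_k\delta_k, \tag{4.6}$$

$$\delta_{k+1}\gtrsim\alpha_k\delta_k\|\bar v\|,\qquad V_{k+1}\gtrsim\alpha_k\delta_k\|\bar u\wedge\bar w\|. \tag{4.7}$$

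*Proof.* Initially $V_1=\beta_1=\delta_1=\varepsilon$. Assume that $V_k>0$ and that (4.5) holds.

Let $Z$ be $U_k$ or an orthogonal projection of it. On $|t-t_k|\le2r_k$, both $Z$ and $Z'$ vary by $O(r_k)$. Since $(Z\wedge Z')'=Z\wedge Z''$, the bivector $Z\wedge Z'$ varies by $O(r_k\delta_k)=O(\omega_kV_k)$. In particular, $N_k$ is a plane. The curves $Z_k$ and $U_k$ agree to first order at $t_{k+1}$, so the claim about sizes follows.

We now apply (4.3). The function $p^2+q^2$ has value $\delta^2$. The function

$$\big(2p(t_{k+1})\,pq-\beta p^2+\beta q^2\big)/\delta$$

has value $\beta\delta$ and derivative zero, and its coefficients are at most 2 in modulus. This proves (4.6), and more precisely $\omega_k\beta_k\delta_k=O(\beta_{k+1})$.

If $\xi$ is a coordinate of $Z_k$ with value $\delta$, then $|W(\xi p,\xi q)|=\delta^2V$. Hence

$$V_{k+1}\gtrsim\delta_k^2V_k>0. \tag{4.8}$$

Next take a coordinate $\bar\xi$ of $\bar U_k$ with value $\|\bar u\|$. It is also a coordinate of $U_k$, so some coordinate $\xi$ of $Z_k$ agrees with it to first order at $t_{k+1}$. The function $\xi^2-2\|\bar u\|\bar\xi$ has value $-\|\bar u\|^2$ and derivative zero. Thus $\omega_k\|\bar u\|^2=O(\beta_{k+1})$.

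By (4.2) and (4.5),

$$\delta_{k+1}^2=\|\bar u\|^2+O(\omega_k^2\delta_k^4)=\|\bar u\|^2+O(\beta_k\delta_k).$$

Therefore $\omega_k\delta_{k+1}^2=O(\beta_{k+1})$. For small $\omega$ this gives (4.5) at stage $k+1$.

Finally, $\|\bar u\|\le\delta_{k+1}$ and $\|\bar u\wedge\bar v\|\le V_{k+1}$. By (4.5), (4.6) and (4.8), we also have $\delta_{k+1}\gtrsim r_k^4$ and $V_{k+1}\gtrsim r_k^4$. So (4.1) gives (4.7). □

We call stage $k$ *critical* if $\beta/2<|\phi(t_{k+1})|<2\beta$, and *regular* otherwise. Regular stages produce the number $\rho$. A critical stage may reduce $V$ more than a regular one, and we must show that the method cannot profit from this in the long run.

**Lemma 4.3.** At a regular stage,

$$V_{k+1}\gtrsim V_k\delta_k,\qquad \delta_{k+1}\gtrsim H_k,\qquad \beta_{k+1}\gtrsim\delta_k^2,\qquad H_{k+1}\gtrsim V_k^2.$$

*Proof.* We first find a coordinate $\xi$ of $Z_k$ such that

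$$|\xi|\ge\delta/2,\qquad |\phi'\xi|\ge V/2,\qquad |2\phi\xi'-\phi'\xi|\ge|\phi'\xi|/3. \tag{4.9}$$

If $|\phi|\le\beta/2$, take $\xi=\chi$. Then (4.9) follows from

$$\phi^2+\chi^2=\delta^2,\qquad |\phi\chi'-\phi'\chi|=V,\qquad |\phi\chi'|\le V/2.$$

If $|\phi|\ge2\beta$, take $\xi=p$. Then (4.9) follows from

$$\delta\ge2\beta,\qquad \phi'p=\alpha(\phi-b\beta),\qquad 2\phi p'-\phi'p=\alpha(\phi+b\beta).$$

By (4.9), $|W(\phi,\xi^2)|\ge V\delta/12$, so $V_{k+1}\gtrsim V_k\delta_k$. Also

$$\alpha_{k+1}\ge\|\bar v\|\ge|\phi'|\ge V/(2\delta).$$

This gives the bound on $H_{k+1}$ and, through (4.7), the bound on $\delta_{k+1}$.

Let $\tau$ be the value of $2\xi\xi'/\phi'$ at $t_{k+1}$. By (4.5), $|\tau|\le4\delta^2/\beta=O(\omega_k^{-2})$. The function $\xi^2-\tau\phi$ has derivative zero and, by (4.9), modulus at least $\delta^2/12$. Hence $\beta_{k+1}\gtrsim\delta_k^2$. □

**Lemma 4.4.** At a critical stage,

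$$\delta_{k+1}\gtrsim\beta_k,\qquad V_{k+1}\gtrsim V_k\beta_k.$$

If stages $k$ and $k+1$ are both critical, then

$$\delta_k^2\gtrsim H_k\qquad\text{or}\qquad V_{k+2}\gtrsim V_k\beta_kH_k. \tag{4.10}$$

*Proof.* The first two bounds follow from $\|\bar u\|\ge|\phi|>\beta/2$ and $W(\phi,\phi p)=\alpha\phi^2$.

For (4.10) we use curvature. Let $u,v,w$ be $U_k,U_k',U_k''$ at $t_{k+1}$, and put $T_k=\|u\wedge v\wedge w\|$. The sine of the angle between two lines satisfies the triangle inequality. Applied to the components of $v,w,y$ orthogonal to $u$, it gives

$$\|u\wedge y\|\,T_k\le\|u\wedge v\|\,\|u\wedge w\wedge y\|+\|u\wedge w\|\,\|u\wedge v\wedge y\|.$$

Since $\|w\|\le1$, this implies

$$\|\bar u\|\,T_k\le V\|\bar u\wedge\bar w\|+\delta\|\bar u\wedge\bar v\|.$$

By (4.7) and (4.5), the right side is $\lesssim(\beta/\delta)V_{k+1}$. Hence at every critical stage

$$V_{k+1}\gtrsim\delta_kT_k. \tag{4.11}$$

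It remains to bound $T_{k+1}$ when stage $k$ is critical. The relations (4.4) imply

$$|a|\delta\le|\phi|+2\beta. \tag{4.12}$$

At $t_{k+1}$ this gives $|\phi'|=|a|\alpha\le4V/\delta$. So between $t_{k+1}$ and $t_{k+2}$ the function $\phi$ changes by $O(r_kV/\delta+r_k^2)=O(\omega_k\beta)$.

Now choose $p,q,a,b$ and the sizes of $Z_k$ at the point $t_{k+2}$. There $|\phi|\le3\beta$, so $\tilde a=a\delta/\beta$ satisfies $|\tilde a|\le5$ by (4.12). Put $\eta=\delta^2/(\alpha V)$, and use the variable $s=\alpha(t-t_{k+2})/\delta$. At $s=0$, the values and first two derivatives of $\tilde p=p/\delta$ and $\tilde q=q/\beta$ are

$$(\tilde p_0,\,1,\,O(\eta))\quad\text{and}\quad(1,\,0,\,O(\eta)),\qquad |\tilde p_0|\le1.$$

Also $\phi/\beta=\tilde a\tilde p+b\tilde q$. For $\eta\le1$, the Wronskians with respect to $s$ are therefore

$$W(\phi/\beta,\tilde p\tilde q,\tilde p^2)=2b+O(\eta),\qquad W(\tilde q^2,\phi/\beta,\tilde p^2)=2\tilde a+O(\eta).$$

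Returning to the variable $t$ and using $\beta\le\delta$, we obtain

$$W(\phi,pq,p^2)=\alpha V^2(2b+O(\eta)),\qquad W(q^2,\phi,p^2)=\alpha V^2(2a+O(\eta)).$$

If $\eta$ exceeds a small absolute constant, the first alternative of (4.10) holds. Otherwise one of these Wronskians has modulus at least $\alpha V^2$, because $a^2+b^2=1$. Then (4.3) gives $T_{k+1}\gtrsim V_kH_k$. The second alternative follows from (4.11) at stage $k+1$ and from $\delta_{k+1}\gtrsim\beta_k$. □

**Lemma 4.5.** There is an absolute constant $C$ such that $\delta_k\ge\varepsilon^{C\rho^k}$ for all $k$.

*Proof.* Fix $\omega$. Define $\hat V_k,\hat\delta_k,\hat\beta_k,\hat H_k$ by taking the negative logarithms of $V_k,\delta_k,\beta_k,H_k$ and adding $C_0(k+10)$ times the weights $3,2,3,5$, respectively.

In each inequality below, the total weight on the right exceeds that on the left by at least one. For large $C_0$ the added terms therefore absorb all the factors $C^{-k}$, and they make the new quantities positive. Writing $+$ for the next index, we obtain:

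- At every stage, $\hat\delta_+\le2\hat\delta$ and $\hat\beta_+\le\hat\beta+\hat\delta$.
- At a regular stage, componentwise,
$$(\hat V,\hat\delta,\hat\beta,\hat H)_+\le(\hat V+\hat\delta,\ \hat H,\ 2\hat\delta,\ 2\hat V). \tag{4.13}$$
- At a critical stage, $\hat V_+\le\hat V+\hat\beta$ and $\hat\delta_+\le\hat\beta$.
- For two consecutive critical stages, either (A) $\hat\delta\le\hat H/2$, or (B) $\hat V_{++}\le\hat V+\hat\beta+\hat H$.

Define

$$\mu=\max\Big\{\hat\delta,\ \frac{\hat V}{2.2},\ \frac{\hat V+5\hat\delta}{7}\Big\},\qquad \mu'=\max\Big\{\frac{\hat V}{2.2},\ \frac{\hat\delta}{0.96},\ \frac{\hat\beta}{1.53}\Big\}.$$

Then $\mu\le\mu'$. A critical stage multiplies $\mu'$ by at most

$$\max\{3.73/2.2,\ 1.53/0.96,\ 2.49/1.53\}<1.6955<\rho. \tag{4.14}$$

We claim that $i\ge1$ regular stages followed by $j\ge1$ critical stages multiply $\mu$ by at most $\rho^{i+j}$.

By homogeneity, let $\mu=1$ initially. The initial pair $(v,d)=(\hat V,\hat\delta)$ is then bounded by a convex combination of $(2,1)$ and $(2.2,0.96)$. After one, two and three regular stages, $(\hat V,\hat\delta,\hat\beta,\hat H)$ is bounded respectively by

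$$(v+d,\,2d,\,2d,\,2v),\quad (v+3d,\,4d,\,4d,\,2v+2d),\quad (v+7d,\,2v+2d,\,8d,\,2v+6d).$$

For $i=3$ we also have $\hat\beta+\hat\delta\le2(v+5d)\le14$.

A fourth regular stage gives the bound $(15.32,\,10.16,\,12.64,\,18)$, which is at most

$$10.75\,(\rho^2/2,\ 1,\ 2/\rho,\ \rho).$$

This is an eigenvector of the linear map in (4.13), with eigenvalue $\rho$. We therefore have the following bounds after the regular stages.

| $i$ | $\hat V$ | $\hat\delta$ | $\hat\beta$ | $\hat H$ | $\hat\beta+\hat\delta$ |
|---|---|---|---|---|---|
| 1 | 3.16 | 2 | 2 | 4.4 | 4 |
| 2 | 5.08 | 4 | 4 | 6.32 | 8 |
| 3 | 9 | 6.32 | 8 | 10.16 | 14 |
| $\ge4$ | 15.46 | 10.75 | 12.68 | 18.23 | 23.43 |

Here and in the next two tables, the last row is to be multiplied by $\rho^{i-4}$.

In terms of these quantities, one critical stage gives

$$(\hat V,\hat\delta)_+\le(\hat V+\hat\beta,\ \hat\beta),$$

and two give

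$$(\hat V,\hat\delta,\hat\beta)_{++}\le(\hat V+2\hat\beta+\hat\delta,\ \hat\beta+\hat\delta,\ 2\hat\beta+\hat\delta).$$

In case (A) we replace $\hat\delta$ on the right by $\hat H/2$. In case (B) we replace the first entry by $\hat V+\hat\beta+\hat H$. Applying a third critical stage to each case and taking the larger bounds, we obtain:

| $i$ | $j=1$: $(\hat V,\hat\delta)$ | $j=2$, case (A) | $j=2$, case (B) | $j=3$ |
|---|---|---|---|---|
| 1 | (5.16, 2) | (9.36, 4.2, 6.2) | (9.56, 4, 6) | (15.56, 6.2, 10.4) |
| 2 | (9.08, 4) | (16.24, 7.16, 11.16) | (15.4, 8, 12) | (27.4, 12, 20) |
| 3 | (17, 8) | (30.08, 13.08, 21.08) | (27.16, 14, 22) | (51.16, 22, 36) |
| $\ge4$ | (28.14, 12.68) | (49.94, 21.8, 34.48) | (46.37, 23.43, 36.11) | (84.42, 36.11, 59.54) |

The resulting upper bounds are:

| $i$ | $\mu$ for $j=1$ | $\mu$ for $j=2$ | $\mu'$ for $j=3$ |
|---|---|---|---|
| 1 | 2.35 | 4.35 | 7.08 |
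| 2 | 4.16 | 8 | 13.08 |
| 3 | 8.15 | 14 | 23.53 |
| $\ge4$ | 13.08 | 23.43 | 38.92 |

The powers $\rho^2,\ldots,\rho^7$ exceed $2.87,\ 4.87,\ 8.26,\ 14.01,\ 23.76,\ 40.29$. So every entry is below $\rho^{i+j}$. By (4.14), the claim also holds for $j>3$.

Now split the stages into maximal runs of one type. An initial critical run is covered by (4.14), and all later critical runs are covered by the claim. After $i$ stages of a regular run, the first table bounds $\hat\delta$ by $2\rho^i$ times the value of $\mu$ at the start of that run. Hence $\hat\delta_k\le2\rho^{k-1}\mu_1'$ for all $k$. Since $\varepsilon\le1/2$, the number $\mu_1'$ is at most a constant multiple of $\log(1/\varepsilon)$. □

**Theorem 4.6.** There is an absolute constant $C$ with the following property. For every $n\ge4$, every $\varepsilon\in(0,1/2]$ and every deterministic first-order method started at $x_1=0$, there is a problem (1.1) with quadratic $f$ and $c$ that satisfies assumption 3.1 with $M=2$, and for which

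$$\|x_1-x^*\|\le2\varepsilon,\qquad \|x_k-x^*\|\ge\varepsilon^{C\rho^k}\quad(1\le k\le n/4).$$

*Proof.* Take problem $K=\lfloor n/4\rfloor$ of the construction, which needs at most $4K-2$ dimensions. Let $x^*=\Gamma_K(t_K)$.

The functions differ from $f^{[1]}$ and $c^{[1]}$ by homogeneous quadratic terms of norm $O(\omega)$, and $t_K=O(\omega)$. Thus $A(x^*)^T$ is within $O(\omega)$ of the projection onto $z_1^\perp$, and its null space is spanned by $\Gamma_K'(t_K)$. Since $F_K'(t_K)=0$, a multiplier $\lambda^*=O(\omega)$ exists, and the reduced Hessian is $1+O(\omega)$. Hence assumption 3.1 holds with $M=2$.

The point $x_k$ lies in $S_k$, whose distance from $\Gamma_k(t_k)$ is $\delta_k$. Lemma 4.1(iii) gives $\|x_k-x^*\|\ge\delta_k/2$ and $\|x^*\|\le3\varepsilon/2$. The result follows from lemma 4.5 after increasing $C$. □

**Corollary 4.7.** Under assumption 3.1, the largest dimension-independent order of a deterministic first-order method is $\rho$. Algorithm 2.1 with $\Delta=\Delta_0$ attains it.

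*Proof.* Attainment follows from theorem 3.5, since the evaluation at $y_1$ only shifts the index by one. Conversely, suppose that order $q$ is attained. Apply theorem 4.6 with a fixed small $\varepsilon$ and $n=4k$. It gives $\varepsilon^{C\rho^k}\le C'\vartheta^{q^k}$ for every $k$, so $q\le\rho$. □

*Remarks.*

(1) Both theorems hold in the Hilbert space $\ell^2$, with $m=n-1$ replaced by the condition that $c'(x^*)$ has a one-dimensional null space. There the construction continues indefinitely, and it converges because $\sum\omega_k<\infty$. A single problem then satisfies the lower bound for all $k$, so $\rho$ is the optimal R-order in the ordinary sense.

(2) Reporting an estimate other than an evaluation point does not increase the dimension-independent order. An estimate made after $k$ evaluations can be regarded as the point $x_{k+1}$ of another method.

## 5. Discussion

With one degree of freedom, the data emphasized in [12], namely values and first derivatives at two points, suffice for the best dimension-independent order. Our method obtains it by modelling the Lagrangian and interpolating the constraints as well. The order lies strictly between the secant order and the order 2 available under linear constraints. The lower bound also applies with more degrees of freedom, since one can add unconstrained variables that enter the objective through their squared norm.

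The results have several limits. Algorithm 2.1 is local and assumes that (2.5) is solved exactly. We count evaluation points, so cheaper evaluations of $c$ alone would lead to a different question. Theorem 4.6 does not cover randomized methods. In $\mathbb R^n$ it covers the first $n/4$ evaluations, and it does not bound the eventual order for fixed $n$. We have not determined the optimal order for $n-m\ge2$.
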